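# Periodic Coverage Control without a Finiteness Assumption: Tracker-Planner MPC for Almost Every Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** In periodic coverage control, constrained nonlinear agents must serve a repeating demand without colliding. The convergence theorem for the tracker-planner model predictive control (MPC) scheme of Eberhard et al. assumes that there are only finitely many optimal periodic configurations. We show that this assumption fails on an open set of densities, already for two integrators, and we modify the scheme so that it is not needed. For continuous dynamics, compact constraints, bounded measurable densities and a local stabilizability condition, the new scheme is recursively feasible and collision free. It renews the partitions at every planning step, with no consensus test. For almost every density, the closed loop converges to a single periodic configuration. In this configuration each agent is locally optimal in its cell, and the team is also stationary for the joint coverage problem. The planning margin is met exactly if agents that can come into contact plan jointly, and up to any prescribed tolerance if all agents plan separately. A proximal variant converges exponentially for almost every density under a Lipschitz condition linking references to positions. It converges with no exceptional set when all data, including the density, are globally subanalytic.

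## I. Introduction

*Coverage control* distributes mobile agents over a region according to a density that describes where they are needed [2]. When the density is periodic in time, the natural target is a family of periodic trajectories. These must obey the dynamics and constraints of the agents and keep them apart.

The resulting problem is nonconvex, and a decreasing cost does not force the agents to settle. The usual remedy is to assume that the planner has finitely many fixed points. This is hard to check, and for agents of positive size it is not even generically true. We develop a scheme whose convergence does not rely on it.

*Related Work:* Cortés et al. [2] obtain convergence of Lloyd-type controllers to one configuration when the centroidal configurations are finite in number. Rickenbach et al. [3] treat nonlinear constrained agents and static densities. The closest work is that of Eberhard et al. [1], whose two-layer architecture we adopt. Their Theorem 2 states recursive feasibility, safety, partition updates in finite time, and convergence to an optimal periodic configuration, under the assumption that there are finitely many such configurations.

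Later work on time-varying coverage retains a finiteness hypothesis for convergence to one configuration [4, Cor. 1] or studies update budgets [5]. The cooperative MPC of [6] handles general periodic tasks. It uses a coupled optimization problem, terminal ingredients, a Lipschitz map from outputs to references, and a penalty on reference changes. For the static, unconstrained Lloyd iteration, Portales et al. [7] replace finiteness by global subanalyticity of the density.

Several of our tools are known. Buffered Voronoi cells appear in [8], and a penalized band along their walls in [9]. Splitting a pairwise penalty by convexity goes back to [10], and hysteresis is a classical way to stop switching [11]. Our genericity argument uses Minty's parametrization [12] and Sard's theorem for Lipschitz maps, in the spirit of [13], [14]. For the semialgebraic theory, see [15].

*Contributions:* We first show that the finiteness assumption of [1] can fail robustly, and that fixed points of its planner need not be stationary for the joint problem (Proposition 1). We then change the planner. Under the remaining hypotheses of [1], and for bounded measurable densities, Theorem 1 strengthens the guarantees of [1, Thm. 2] in three ways.

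- For every system satisfying these hypotheses and almost every density, the closed loop converges to one configuration. No smoothness or constraint qualification is required, and the positions need not determine the states.
- For every density, all limit points are jointly stationary, in addition to being optimal for each agent in its cell.
- The partitions change at every planning step. The consensus test and the additional horizon bound $N^\star$ of [1] disappear.

The planner has two modes. In the decoupled mode, each agent plans alone, and the planning margin may be undercut by an arbitrarily small prescribed amount. In the exact mode, the margin is kept, and agents that can come into contact plan together. The physical constraints hold exactly in both modes.

Theorem 2 treats a proximal variant. It gives exponential convergence for almost every density under a Lipschitz lifting condition, and convergence for all globally subanalytic data.

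*Outline:* Section II states the problem. Section III constructs and analyzes the planner, and Section IV closes the loop. Section V treats the proximal variant. Sections VI and VII contain a discussion and the conclusion. Longer proofs are in the appendix.

*Notation:* We write $a_+=\max\{a,0\}$, $\mathbb B_\epsilon$ for the closed Euclidean ball of radius $\epsilon$, and $\ominus$ for the Pontryagin difference. Periodic sequences are indexed by absolute time modulo $T$. For such a sequence, $\|r\|$ is the Euclidean norm of one period and $\|r\|_\infty=\max_k\|r_k\|$. A superscript $n$ counts planning steps.

## II. Problem Formulation

### A. Dynamics and Constraints

Agents $i=1,\dots,M$ move in $\mathbb A\subset\mathbb R^d$ according to
$$x_i(t+1)=f_i(x_i(t),u_i(t)),\qquad x_i(t)\in\mathbb X_i,\quad u_i(t)\in\mathbb U_i. \tag{1}$$
The position of agent $i$ is $C_ix_i(t)$, where $C_i\ne0$. Collision avoidance means
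$$\|C_ix_i(t)-C_jx_j(t)\|\ge 2R_{\max}\qquad(i\ne j). \tag{2}$$

**Assumption 1.** The maps $f_i$ are known and continuous, and the states are measured. The sets $\mathbb X_i,\mathbb U_i,\mathbb A$ are compact, and $\mathbb A$ is convex with diameter $D$. The density $\phi(q,t)$ is measurable and $T$-periodic, and $0\le\phi\le\bar\phi$ for a known $\bar\phi>0$.

Fix a planning margin $\epsilon>0$ and put $\rho=R_{\max}+\epsilon$. Let $\mathcal R_i$ be the compact set of $T$-periodic solutions $r_i=(x_{i,k},u_{i,k})_k$ of (1) with
$$x_{i,k}\in\mathbb X_i\ominus\mathbb B_\epsilon,\qquad u_{i,k}\in\mathbb U_i\ominus\mathbb B_\epsilon,\qquad p_{i,k}:=C_ix_{i,k}\in\mathbb A\ominus\mathbb B_\rho .$$
Set $\mathcal R=\prod_i\mathcal R_i$. The positions of $r\in\mathcal R$ are $p=\Pi r$ for a linear map $\Pi$. Decorations carry over, so that $\bar p=\Pi\bar r$ and $p^n=\Pi r^n$.

### B. Coverage Control

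The coverage cost over one period is
$$\mathcal H(p)=\sum_{k=0}^{T-1}\int_{\mathbb A}\min_i\|q-p_{i,k}\|^2\phi(q,k)\,dq\ \le\ \bar H:=T\bar\phi D^2\operatorname{vol}(\mathbb A). \tag{3}$$
After minimization over the partitions, the joint problem [1, (4)] becomes
$$\min_{r\in\mathcal F}\mathcal H(p),\qquad \mathcal F=\{r\in\mathcal R:\|p_{i,k}-p_{j,k}\|\ge2\rho\ \text{ for all } k,\ i\ne j\}. \tag{4}$$

To define "almost every", we use a fixed finite-dimensional family of perturbations, as in the theory of prevalence [16]. Cover $\mathbb A$ by finitely many grid cubes of side $h=\rho/(4\sqrt d)$. Let $b_1,\dots,b_J$ be the indicator functions of the products of a grid cube and a residue class modulo $T$.

**Definition 1.** A statement holds for *almost every density* if, for each bounded measurable $T$-periodic $\phi_0$, there is a Lebesgue null set $E\subset\mathbb R^J$ with the following property. The statement holds for every $\phi_a=\phi_0+\sum_ja_jb_j$ with $a\notin E$ and $0\le\phi_a\le\bar\phi$.

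For example, take any density with $\sup\phi<\bar\phi$ and add small, independent, uniformly distributed positive values on the grid cubes at each phase. The statement then holds with probability one.

## III. Optimal Periodic Coverage

Let $\bar p$ consist of distinct positions at each time $k$, with Voronoi cells $\mathbb W_{i,k}(\bar p)\subset\mathbb A$. The cost of agent $i$ for these cells is
$$H_i(p_i;\bar p)=\sum_{k=0}^{T-1}\int_{\mathbb W_{i,k}(\bar p)}\|q-p_{i,k}\|^2\phi(q,k)\,dq. \tag{5}$$
The signed distance from $y$ to the wall between agents $i$ and $j$ is
$$s_{ijk}(y;\bar p)=\Big\langle \xi_{ijk},\,y-\frac{\bar p_{i,k}+\bar p_{j,k}}2\Big\rangle,\qquad \xi_{ijk}=\frac{\bar p_{i,k}-\bar p_{j,k}}{\|\bar p_{i,k}-\bar p_{j,k}\|}. \tag{6}$$
For all $y,y'$,
$$\|y-y'\|\ge\langle\xi_{ijk},y-y'\rangle=s_{ijk}(y;\bar p)+s_{jik}(y';\bar p). \tag{7}$$

**Definition 2.** For $\bar r\in\mathcal R$ with distinct positions, put $\rho_{ijk}=\min\{\rho,\frac12\|\bar p_{i,k}-\bar p_{j,k}\|\}$ and
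$$\mathcal P_i(\bar r)=\{r_i\in\mathcal R_i: s_{ijk}(p_{i,k};\bar p)\ge\rho_{ijk}\ \text{ for all }k,\ j\ne i\}.$$
We call $\bar r$ an *optimal periodic configuration with tolerance $\eta\ge0$* if all $\rho_{ijk}\ge\rho-\eta$ and each $\bar r_i$ is a local minimizer of $H_i(\cdot\,;\bar p)$ on $\mathcal P_i(\bar r)$.

We call $\bar r$ *jointly stationary* if, for some $\Lambda\ge0$, we have $\mathcal H(p)\ge\mathcal H(\bar p)-\Lambda\|p-\bar p\|^2$ for all $r\in\mathcal R$ near $\bar r$ that satisfy $\|p_{i,k}-p_{j,k}\|\ge2\rho_{ijk}$ for all $k$ and $i\ne j$.

For $\eta=0$, the set $\mathcal P_i(\bar r)$ is the feasible set of the planner [1, (10)]. The first notion is then [1, Def. 1], with minimizers understood locally, as in the proof of [1, Thm. 2]. The second notion is then first-order optimality for (4). For $\eta>0$, the set $\mathcal P_i(\bar r)$ still contains every competitor allowed in [1].

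### A. Failure of the Finiteness Assumption

**Proposition 1.** Let $M=2$, $T=1$, $f_i(x,u)=x+u$, $C_i=I$, and $\mathbb X_i=\mathbb U_i=\mathbb A=\mathbb B_{4\rho}$. Let $\phi_0$ be the indicator of $\mathbb B_{\rho/2}$. Every density in an $L^1$-neighborhood of $\phi_0$ has a continuum of optimal periodic configurations with tolerance $0$, in which both agents are even global minimizers. For $\phi_0$, a continuum of them are not jointly stationary.

*Proof.* Here $\mathcal R_i=\mathbb B_{3\rho}\times\{0\}$. Let $m$ and $c$ be the mass and centroid of $\phi$. For a unit vector $\xi$ and $s\in[0,\rho/4]$, let $m_\pm$ and $c_\pm$ be the masses and centroids of the half-spaces $\pm(\langle q-c,\xi\rangle-s)\ge0$.

For $\phi_0$, the masses $m_\pm$ are bounded away from zero, and $c_\pm$ lie within $3\rho/4$ of the dividing hyperplane, uniformly in $(s,\xi)$. Hence, for $\phi$ close to $\phi_0$ and all $(s,\xi)$, we have $\|c\|\le\rho$ and $m_\pm>0$, and $c_\pm$ lie within $\rho$ of the hyperplane.

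Given $s$, choose the unit vector $\xi$ to maximize $\int|\langle q-c,\xi\rangle-s|\,\phi\,dq$. Hyperplanes are null sets, so this function is differentiable at $\xi$. Its gradient $m_+(c_+-c)-m_-(c_--c)$ is therefore parallel to $\xi$. Since $m_+(c_+-c)+m_-(c_--c)=0$, both centroids lie on the line $c+\mathbb R\xi$.

The points $p_\pm=c+(s\pm\rho)\xi$ lie in the interior of $\mathbb B_{3\rho}$ and generate the two half-spaces. They are the projections of $c_\pm$ onto the cells tightened by $\rho$, so they minimize (5) there. Their midpoint has distance $s$ from $c$, so different $s$ give different configurations.

Now take $\phi=\phi_0$ and $s>0$. Translating both agents by $\tau\xi$ keeps their distance and changes $\mathcal H$ by at most
$$2\tau\,[\,sm-\rho(m_--m_+)\,]+m\tau^2.$$
The marginal of $\phi_0$ along $\xi$ is even and nonincreasing on $[0,\rho/2]$, so $m_--m_+\ge2ms/\rho$. The bracket is thus at most $-sm<0$, which excludes joint stationarity. ∎

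In this example both agents press against a frozen wall with unequal forces. The planner below lets the wall respond to this imbalance.

### B. Periodic Coverage Planner

Fix $\delta\in(0,\epsilon/4]$. Each mode specifies a feasible set $\mathcal G$, a penalty weight $\beta$ and a tolerance $\eta$.

| Mode | $\mathcal G$ | $\beta$ | $\eta$ |
|---|---|---|---|
| decoupled | $\mathcal R$ | $\bar H/\delta^2$ | $\delta$ |
| exact | $\mathcal F$ | $0$ | $0$ |

Define
$$\Phi(p)=\mathcal H(p)+\frac\beta2\sum_k\sum_{i<j}\big(2\rho-\|p_{i,k}-p_{j,k}\|\big)_+^2, \tag{8}$$
$$G_i(p_i;\bar p)=H_i(p_i;\bar p)+\beta\sum_k\sum_{j\ne i}\big(\rho-s_{ijk}(p_{i,k};\bar p)\big)_+^2,\qquad G=\sum_iG_i. \tag{9}$$
The gradient $g(\bar p)$ of $G(\cdot\,;\bar p)$ at $\bar p$ has the blocks
$$g_{i,k}(\bar p)=2\int_{\mathbb W_{i,k}(\bar p)}(\bar p_{i,k}-q)\phi(q,k)\,dq-\beta\sum_{j\ne i}\big(2\rho-\|\bar p_{i,k}-\bar p_{j,k}\|\big)_+\xi_{ijk}. \tag{10}$$
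Let $\mathcal D$ be the compact set of $p\in(\mathbb A\ominus\mathbb B_\rho)^{MT}$ with $\|p_{i,k}-p_{j,k}\|\ge\rho$ for all $k$ and $i\ne j$.

**Lemma 1.** Let Assumption 1 hold. There is $\Lambda>0$, depending on the density only through $\bar\phi$, such that for all $p,\bar p\in\mathcal D$,
$$0\le G(p;\bar p)-\Phi(p)\le\Lambda\|p-\bar p\|^2, \tag{11a}$$
$$0\le G(p;\bar p)-\Phi(\bar p)-\langle g(\bar p),p-\bar p\rangle\le\Lambda\|p-\bar p\|^2. \tag{11b}$$
Moreover, $G$ is continuous on $\mathcal D^2$, the map $\nabla G(\cdot\,;\bar p)$ is $2\Lambda$-Lipschitz, and $g$ is Lipschitz on $\mathcal D$. The last claim holds for any $\beta\geq0$ and any bounded measurable $\phi$, regardless of sign.

The proof is in Appendix A.

Fix a step radius $\Gamma>0$ and an integer $L\ge1$. A *chain* of agent $i$ from $\bar r$ is a sequence $\sigma^0=\bar r_i,\sigma^1,\dots,\sigma^L\in\mathcal R_i$, with positions $y^\tau_k$, such that
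$$\|\sigma^\tau-\sigma^{\tau-1}\|_\infty\le\Gamma,\qquad s_{ijk}(y_k^\tau;\bar p)\ge\rho-2\delta \tag{12}$$
for all $\tau=1,\dots,L$, all $k$, and all $j\ne i$. Let $\mathcal S(\bar r)$ be the set of $r\in\mathcal G$ for which every $r_i$ is the endpoint of a chain. For $L=1$, this is a trust region as in [1].

The planner solves
$$r^{n+1}\in\operatorname*{arg\,min}_{r\in\mathcal S(r^n)}\ \sum_i\big[G_i(p_i;p^n)+\chi_i^n(r_i)\big]. \tag{13}$$
The *switching costs* $\chi_i^n:\mathcal R_i\to[0,\theta_n]$ are lower semicontinuous and vanish at $r_i^n$, and $\theta_n\to0$. Concrete choices are given in (18) and (26).

In the decoupled mode, (13) splits into $M$ single-agent problems. In the exact mode, it couples $i$ and $j$ only if $\|p^n_{i,k}-p^n_{j,k}\|\le2\rho+L\Gamma(\|C_i\|+\|C_j\|)$ for some $k$.

> **Algorithm 1: Periodic coverage planner**
>
> Input: $r^0\in\mathcal F$. For $n=0,1,\dots$:
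> 1. Exchange $p^n$ and compute its Voronoi cells.
> 2. Solve (13), and update the switching costs.

Write $\Phi_n=\Phi(p^n)$. Let $P$ be the largest cardinality of a subset of any $\mathcal R_i$ whose points have pairwise $\|\cdot\|_\infty$-distance at least $\Gamma$. Put $L^\star=2P$.

**Proposition 2.** Under Assumption 1, the following statements hold in either mode.

(a) Problem (13) always has a minimizer. For all $n$ and all $r\in\mathcal S(r^n)$,
$$\|p^n_{i,k}-p^n_{j,k}\|\ge2(\rho-\eta)\qquad(i\neq j), \tag{14}$$
$$\Phi_{n+1}+\sum_i\chi_i^n(r_i^{n+1})\le G(p;p^n)+\sum_i\chi_i^n(r_i). \tag{15}$$
The values $\Phi_n$ decrease to a limit $\Phi_\infty$. With $e_n=\Phi_n-\Phi_\infty$,
$$\sum_i\chi_i^n(r_i^{n+1})\le e_n-e_{n+1}\le e_n. \tag{16}$$

(b) Every limit point $\bar r$ of $(r^n)$ is a jointly stationary optimal periodic configuration with tolerance $\eta$.

(c) If $L\ge L^\star$, then each $\bar r_i$ minimizes $H_i(\cdot\,;\bar p)$ over its entire connected component of $\mathcal P_i(\bar r)$.

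*Proof.* (a) Initially, (14) holds and $\Phi_0=\mathcal H(p^0)\le\bar H$. Suppose that (14) and $\Phi_n\le\bar H$ hold at step $n$. Constant chains satisfy (12), so $\mathcal S(r^n)$ is compact and contains $r^n$. Hence a minimizer exists.

By (7), the positions of any $r\in\mathcal S(r^n)$ are at least $2\rho-4\delta\ge\rho$ apart, so $p\in\mathcal D$. Optimality and (11a) give (15), and the choice $r=r^n$ gives the descent inequality. In the decoupled mode, it follows that
$$\tfrac\beta2\big(2\rho-\|p^{n+1}_{i,k}-p^{n+1}_{j,k}\|\big)_+^2\le\Phi_{n+1}\le\bar H=\beta\delta^2,$$
which implies (14) at step $n+1$. In the exact mode, (14) is a constraint. Finally, $\Phi_n\ge0$.

(b) Let $r^n\to\bar r$ along a subsequence. By (14), $\rho_{ijk}\ge\rho-\eta>\rho-2\delta$. Call a chain from $\bar r$ *strict* if all inequalities in (12) are strict. Constant chains are strict. If the first element of a strict chain is replaced by $r_i^n$, it becomes a chain from $r^n$ for all large $n$ in the subsequence. Passing to the limit in (15) gives
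$$G(\bar p;\bar p)=\Phi(\bar p)\le G(p;\bar p) \tag{17}$$
whenever $r\in\mathcal G$ and every $r_i$ ends a strict chain.

Suppose that $r_i$ can be reached from $\bar r_i$ by at most $L$ steps in $\mathcal P_i(\bar r)$, each shorter than $\Gamma$. These steps form a strict chain. Keep $r_j=\bar r_j$ for $j\ne i$. Then $r\in\mathcal G$, where we use (7) in the exact mode. By (17), $G_i(\bar p_i;\bar p)\le G_i(p_i;\bar p)$. Each penalty term at $p_i$ is at most $\beta(\rho-\rho_{ijk})^2$, which is its value at $\bar p_i$. Hence $H_i(\bar p_i;\bar p)\le H_i(p_i;\bar p)$. In particular, $\bar r_i$ is a local minimizer.

Next, let $r\in\mathcal R$ be near $\bar r$, with all $\|p_{i,k}-p_{j,k}\|\ge2\rho_{ijk}$. Then $r\in\mathcal G$, and (17) and (11a) give $\Phi(\bar p)\le\Phi(p)+\Lambda\|p-\bar p\|^2$. The penalty in (8) is no larger at $p$ than at $\bar p$. This proves joint stationarity.

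(c) Any two points of a connected set are joined inside it by finitely many steps shorter than $\Gamma$. In a shortest such sequence, the points with even index are pairwise at least $\Gamma$ apart. There are thus fewer than $2P$ steps, and the argument in (b) applies. ∎

We will repeatedly use the following consequence of (14). Put $\Gamma_0=\min\{\Gamma,\delta/\max_i\|C_i\|\}$.

**(F)** If $r\in\mathcal G$ and $\|r-r^n\|\le\Gamma_0$, then $r\in\mathcal S(r^n)$ and $p\in\mathcal D$.

### C. Convergence for Almost Every Density

The coverage cost depends only on positions. Even if these converge, the other states and the inputs could keep moving and disturb the tracker. We prevent this by a hysteresis that acts on every scale.

Agent $i$ keeps nested closed dyadic cubes $\mathbb I^n_{i,1}\supset\mathbb I^n_{i,2}\supset\cdots$ in the Euclidean space containing $\mathcal R_i$. The cube $\mathbb I^n_{i,l}$ has side $2^{-l}$ and contains $r_i^n$. After solving (13), the agent retains the cubes that contain $r_i^{n+1}$ and completes them to a new nested sequence.

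Choose integers $l_n\to\infty$, and numbers $\theta_n\in(0,1)$ with $\theta_n\to0$ and $\theta_{n+1}/\theta_n\to1$. Set
$$\chi_i^n(r_i)=\max\{\theta_n^{\,l}:\ 1\le l\le l_n,\ r_i\notin\mathbb I^n_{i,l}\},\qquad\max\emptyset:=0. \tag{18}$$
This function is lower semicontinuous. It makes a leading binary digit of the reference much more expensive to change than a later one. In the decoupled mode, each agent can solve (13) by comparing $l_n+1$ problems with box constraints, and $l_n$ may grow arbitrarily slowly.

The second ingredient is an error bound that needs no regularity of the feasible set.

**Proposition 3.** Let Assumption 1 hold, let $\mathcal Y\subset\mathcal D$ be nonempty and compact, and let $\Lambda'\ge\Lambda$. For $p\in\mathcal Y$, define
$$\Delta(p)=\max_{y\in\mathcal Y}\big\{-\langle g(p),y-p\rangle-\Lambda'\|y-p\|^2\big\}\ge0. \tag{19}$$
For almost every density, there are a finite set $Z\subset\mathcal Y$ and a constant $C_{\rm e}>1$ such that each $p\in\mathcal Y$ admits $z\in Z$ with
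$$\|p-z\|^2\le C_{\rm e}\Delta(p),\qquad \Phi(p)-\Phi(z)\le C_{\rm e}\Delta(p). \tag{20}$$

The proof is in Appendix B.

**Proposition 4.** Let Assumption 1 hold, and use (18) in either mode. For almost every density, every run of Algorithm 1 converges to some $\bar r$, and
$$e_n+\|p^n-\bar p\|=O(\theta_n^{\,l})\qquad\text{for every }l\in\mathbb N.$$

*Proof.* For a product $\mathbb I$ of dyadic cubes of side $2^{-l}$, one per agent, put $\mathcal Y_{\mathbb I}=\Pi(\mathcal G\cap\mathbb I)\cap\mathcal D$. These compact sets do not depend on the density, and for each $l$ only finitely many are nonempty. Apply Proposition 3 with $\Lambda'=\Lambda$ to all nonempty ones, and discard the countable union of the null sets. This union does not depend on the run.

Fix $l$ so large that the product cubes have diameter at most $\Gamma_0$. Let $\Delta_n$ be the value of (19) at $p^n$ for the set $\mathcal Y_{\mathbb I}$ with $\mathbb I=\prod_i\mathbb I_{i,l}^n$. Every $r\in\mathcal G\cap\mathbb I$ lies in $\mathcal S(r^n)$ by (F), and it satisfies $\chi_i^n(r_i)\le\theta_n^{l+1}$. Thus (15) and (11b) give
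$$\Delta_n\le e_n-e_{n+1}+M\theta_n^{l+1}\longrightarrow0. \tag{21}$$

Only finitely many sets $\mathcal Y_{\mathbb I}$ occur at level $l$. Hence (20) holds for $p^n$ with a common constant $C_{\rm e}$ and with points $z^n$ from a common finite set. Since $\|p^n-z^n\|\to0$, we have $\Phi(z^n)\to\Phi_\infty$. By finiteness, $\Phi(z^n)=\Phi_\infty$ for large $n$. Then $e_n\le C_{\rm e}\Delta_n$, and (21) yields
$$e_{n+1}\le(1-1/C_{\rm e})\,e_n+M\theta_n^{l+1}.$$
Divide by $\theta_{n+1}^{l+1}$ and use $\theta_n/\theta_{n+1}\to1$. This shows that $e_n=O(\theta_n^{l+1})$.

Once $l_n\ge l$, leaving $\mathbb I^n_{i,l}$ costs at least $\theta_n^l$. By (16), this requires $\theta_n^l\le e_n=O(\theta_n^{l+1})$, which fails for large $n$. Therefore each $r_i^n$ eventually remains in one cube of side $2^{-l}$.

This holds for all large $l$, so $(r^n)$ is Cauchy and has a limit $\bar r$. For fixed $l$, finiteness now gives $z^n=\bar p$ for large $n$. Hence $\|p^n-\bar p\|^2\le C_{\rm e}\Delta_n=O(\theta_n^{l+1})$. Since $l$ can be arbitrarily large, the rates follow. ∎

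## IV. Periodic Coverage MPC

### A. Control Architecture

The planner runs every $K\ge L$ time steps. In between, each agent passes through the references of its chain and tracks them by MPC. The planner uses no measurements, so it can work one planning period ahead.

> **Algorithm 2: Periodic coverage MPC**
>
> Input: $r^0\in\mathcal F$ with $x_i(0)=x^0_{i,0}$, for example admissible steady states at least $2\rho$ apart. For $n=0,1,\dots$:
> 1. Obtain $r^{n+1}$ and chains $\sigma_i^0,\dots,\sigma_i^L$ from Algorithm 1.
> 2. If $\|r_i^{n+1}-r_i^n\|_\infty\le\Gamma$, use the chain with $\sigma_i^1=\dots=\sigma_i^L=r_i^{n+1}$.
> 3. At time $t=nK+\tau$, where $0\le\tau<K$, set $\sigma_i(t)=\sigma_i^{\min\{\tau,L\}}$. Solve (22) with horizon $N_i$ for this reference and apply the first input.

### B. Nonlinear Tracking MPC

For $Q_i,R_i\succ0$, the tracker solves
$$V_i^N(x,t,r_i)=\min\sum_{k=0}^{N-1}\Big(\|\tilde x_k-x_{i,t+k}\|_{Q_i}^2+\|\tilde u_k-u_{i,t+k}\|^2_{R_i}\Big) \tag{22}$$
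subject to $\tilde x_0=x$, $\tilde x_{k+1}=f_i(\tilde x_k,\tilde u_k)$ and $(\tilde x_k,\tilde u_k)\in\mathbb X_i\times\mathbb U_i$ for $0\le k<N$. There are no terminal or cell constraints.

**Assumption 2.** There are $\gamma_i>1$ and $c_i>0$ such that $V_i^N(x,t,r_i)\le\gamma_i\|x-x_{i,t}\|_{Q_i}^2$ for all $N$, $t$ and $r_i\in\mathcal R_i$, whenever $\|x-x_{i,t}\|_{Q_i}^2\le c_i$.

This follows from [1, Assumption 3] with all of $\mathbb A$ as the cell. Choose
$$N_i\ge\max\{2,\,2\gamma_i\ln\gamma_i\},\qquad \lambda_i:=\big(1-\gamma_i^{-1}+\gamma_i(1-\gamma_i^{-1})^{N_i}\big)^{1/2}. \tag{23}$$
Then $\lambda_i<1$, because $(1-\gamma_i^{-1})^{N_i}<\gamma_i^{-2}$. Put $\omega_i=(N_i\max\{\|Q_i\|,\|R_i\|\})^{1/2}$ and $w_i(t)=V_i^{N_i}(x_i(t),t,\sigma_i(t))^{1/2}$.

**Lemma 2.** Let Assumptions 1 and 2 hold. If $w_i(t)^2\le c_i$, then (22) is feasible at time $t+1$, and
$$w_i(t+1)\le\lambda_iw_i(t)+\omega_i\|\sigma_i(t+1)-\sigma_i(t)\|_\infty. \tag{24}$$

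*Proof.* The estimate for a fixed reference is standard [17], [18]. Drop the index $i$. Let $\ell_k$ be the optimal stage costs at time $t$, and put $S_k=\sum_{j\ge k}\ell_j$. Tails of optimal solutions are optimal and $\ell_k\le c$, so Assumption 2 gives $S_k\le\gamma\ell_k$. Hence $S_{k+1}\le(1-\gamma^{-1})S_k$.

At time $t+1$, apply $\tilde u_1,\dots,\tilde u_{N-2}$, followed by the optimal two-step input from $\tilde x_{N-1}$. This sequence is feasible. Its cost for the old reference is at most
$$S_1+(\gamma-1)\ell_{N-1}\le\big[1-\gamma^{-1}+(\gamma-1)(1-\gamma^{-1})^{N-1}\big]S_0=\lambda^2S_0.$$
The constraints do not depend on the reference, and the square root of the cost is a norm of the tracking error. The triangle inequality gives (24). ∎

We link the two layers by choosing
$$v_i=\min\Big\{\sqrt{c_i},\ \frac{\epsilon\sqrt{\lambda_{\min}(Q_i)}}{2\|C_i\|}\Big\},\qquad 0<\Gamma\le\min_i\frac{(1-\lambda_i)v_i}{\omega_i}. \tag{25}$$

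### C. Theoretical Analysis

**Theorem 1.** Let Assumptions 1 and 2 hold. Choose $N_i$ and $\Gamma$ by (23) and (25), and let $K\ge L\ge1$. Run Algorithm 2 in either mode with the switching cost (18).

*I) (Recursive feasibility)* Every planning and tracking problem has a minimizer.

*II) (Constraint satisfaction)* The closed loop satisfies (1) and (2). More precisely,
$$C_ix_i(t)\in\mathbb W_{i,t}(p^n)\ominus\mathbb B_{R_{\max}}\qquad\text{for }nK\le t\le(n+1)K.$$
Thus the partitions can be renewed at every planning step without verification.

*III) (Optimality)* Every limit point $\bar r$ of $(r^n)$ is a jointly stationary optimal periodic configuration. Its tolerance is $0$ in the exact mode and $\delta$ in the decoupled mode. If $L\ge L^\star$, each $\bar r_i$ is optimal over its whole connected component of $\mathcal P_i(\bar r)$.

*IV) (Convergence)* For almost every density, the following holds for all initializations and all choices of minimizers. The references converge to one such $\bar r$, and for every $i$,
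$$\|x_i(t)-\bar x_{i,t}\|+\|u_i(t)-\bar u_{i,t}\|\to0.$$
Moreover, $e_n+\|p^n-\bar p\|=O(\theta_n^{\,l})$ for every $l\in\mathbb N$.

*Proof.* *I)* The planner is covered by Proposition 2(a). For the tracker, $w_i(0)=0$, and consecutive references differ by at most $\Gamma$. Lemma 2 and (25) give feasibility and $w_i(t)\le v_i$ by induction. Minimizers exist by compactness.

*II)* The tracker enforces (1). Since $w_i(t)\le v_i$, the position of agent $i$ is within $\epsilon/2$ of its reference position. For $nK\le t\le(n+1)K$, that reference position lies in $\mathbb A\ominus\mathbb B_\rho$. By (12) and (14), its signed distance to each wall of $p^n$ is at least $\rho-2\delta\ge\rho-\epsilon/2$. Hence the ball of radius $\rho-\epsilon=R_{\max}$ around the agent lies in its cell. Inequality (7) gives (2).

*III)* This is Proposition 2(b) and (c).

*IV)* Proposition 4 gives $r^n\to\bar r$ and the rates. Eventually Step 2 of Algorithm 2 always applies, so $\sigma_i(t)\to\bar r_i$. By (24), $w_i(t)\to0$. Since $w_i(t)^2$ bounds the first stage cost, both the state and the input converge. ∎

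For example, $\theta_n=\exp(-(n+1)/\ln(n+2))$ is admissible. In Part IV, the planned positions then converge faster than $\exp(-An/\ln n)$ for every $A>0$.

## V. Proximal Coverage MPC

When the model has more structure, the cubes can be replaced by a capped proximal term:
$$\chi_i^n(r_i)=\min\Big\{\mu\|r_i-r_i^n\|^2,\ \frac{\theta}{n+1}\Big\},\qquad\mu,\theta>0. \tag{26}$$
The cap tends to zero, so Proposition 2 still gives minimizers of the unregularized cost. We consider two alternative hypotheses.

**Assumption 3.** There is $\kappa>0$ such that, for all $r_i,r_i'\in\mathcal R_i$, some $r_i''\in\mathcal R_i$ satisfies $p_i''=p_i'$ and $\|r_i''-r_i\|\le\kappa\|p_i'-p_i\|$.

This holds if the reference is a Lipschitz function of its positions, as in [6, Assumption 2]. By Hoffman's bound [19], it also holds for all linear dynamics with polytopic $\mathbb X_i,\mathbb U_i,\mathbb A$, because $\mathcal R_i$ is then a polytope.

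**Assumption 4.** The sets $\mathbb A,\mathbb X_i,\mathbb U_i$ and the functions $f_i|_{\mathbb X_i\times\mathbb U_i}$ and $\phi(\cdot,k)|_{\mathbb A}$ are globally subanalytic.

This covers compact semialgebraic sets and functions that are analytic on a neighborhood of them. An example is the Gaussian density and discretized bicycle model of [1, Sec. VII], with box constraints that keep the steering angle away from $\pm\pi/2$.

**Theorem 2.** In the setting of Theorem 1, replace (18) by (26). Parts I–III of Theorem 1 remain valid, and the following statements hold in either mode.

*I)* Under Assumption 3, for almost every density, every run converges exponentially to a single configuration $\bar r$. That is, there are $A>0$ and $\zeta\in(0,1)$, depending on the run, such that for all $i$ and $t$,
$$\|x_i(t)-\bar x_{i,t}\|+\|u_i(t)-\bar u_{i,t}\|\le A\zeta^t.$$

*II)* Under Assumption 4, every run satisfies $e_n=o(1/n)$ and $\sum_n\|r^{n+1}-r^n\|<\infty$, and the closed loop converges to $\bar r=\lim_n r^n$.

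*Proof.* The proofs of Parts I–III of Theorem 1 apply to any switching cost allowed in (13).

*I)* Fix a level $l$ such that $\kappa\operatorname{diam}\mathcal Y_{\mathbb I}\le\Gamma_0$ for all the sets of this level in the proof of Proposition 4. Apply Proposition 3 to them with $\Lambda'=\Lambda+\mu\kappa^2$.

Choose $\mathbb I\ni r^n$. By Assumption 3, each $y\in\mathcal Y_{\mathbb I}$ equals $\Pi r$ for some $r\in\mathcal R$ with $\|r-r^n\|\le\kappa\|y-p^n\|\le\Gamma_0$. Within $\mathcal R$, membership in $\mathcal G$ depends only on positions. Hence $r\in\mathcal G$, and $r\in\mathcal S(r^n)$ by (F).

Now (15) and (11b) give $\Delta(p^n)\le e_n-e_{n+1}$. As in Proposition 4, we obtain $e_{n+1}\le(1-1/C_{\rm e})e_n$ for large $n$. Eventually $e_n<\theta/(n+1)$, so (16) implies $\mu\|r^{n+1}-r^n\|^2\le e_n$. Thus $r^n$ converges exponentially, and so does $\sigma_i(t)$. Inequality (24) transfers this to the closed loop.

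*II)* The claims about $(r^n)$ are proved in Appendix C. Closed-loop convergence follows as in Theorem 1. ∎

## VI. Discussion

### A. Quality of the Limit

Joint stationarity excludes the nonstationary fixed points of Proposition 1. Chains with $L>1$ address a different obstruction. Take one planar integrator with $T=1$, $\phi=1$, $\rho\le0.1$, $\mathbb U=[-1,1]^2$, and
$$\mathbb A=[-4,4]^2,\qquad \mathbb X=\mathbb A\setminus\big((1,2)\times(-3,3)\big).$$
The admissible steady states form a connected set, and the origin is the unique global minimizer. However, $(2+\epsilon,0)$ is strictly better than every other admissible steady state within distance $1$ of it. Started there with a coupling radius below $1$, the planner [1, (25)] never moves. The limit in [1, Thm. 2] is therefore in general only locally optimal in its cell. With $L\ge L^\star$, Theorem 1(III) forces our references to converge to the origin.

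### B. Limitations

Our convergence theorems concern a modified algorithm. For the exceptional densities in Theorem 1(IV), we prove optimality of all limit points but not their uniqueness, even if there are finitely many optimal configurations.

The analysis assumes that (13) and (22) are solved exactly. The radius $\Gamma$ is at most of order $\epsilon$, which can slow the transient. The bound $L^\star$ can grow exponentially with $T$, although only the statement about connected components needs $L>1$. In the decoupled mode, a small $\delta$ makes the penalty stiff. In the exact mode, a crowded team can lead to a large joint problem. We make no claim of global optimality for (4), and we report no experiments.

## VII. Conclusion

The finiteness assumption in periodic coverage MPC can fail on an open set of densities. With a modified planner, it is unnecessary for almost every bounded density. Continuous, locally stabilizable agents with compact constraints then converge safely to one jointly stationary optimal periodic configuration, without a consensus test. The planning margin is exact when nearby agents plan jointly, and is met up to a prescribed tolerance when all agents plan separately. Obtaining the exact margin with fully separate planning remains open.

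## Appendix

### A. Proof of Lemma 1

Put $\varrho=\|p-\bar p\|$. All $O(\cdot)$ bounds below are uniform on $\mathcal D^2$.

*Coverage terms.* Fix $k$ and omit it. For $i\ne j$, let $U_{ij}=\mathbb W_i(p)\cap\mathbb W_j(\bar p)$. Define
$$\alpha(q)=\|q-p_j\|^2-\|q-p_i\|^2,$$
and define $\bar\alpha$ in the same way from $\bar p$. On $U_{ij}$ we have $\alpha\ge0\ge\bar\alpha$ and $|\alpha-\bar\alpha|\le4D\varrho$. Thus $|\alpha|,|\bar\alpha|\le4D\varrho$ there.

The function $\bar\alpha$ is affine, and its gradient has norm at least $2\rho$. Hence $U_{ij}$ lies in a slab of width $O(\varrho)$ and has volume $O(\varrho)$. The contribution of time $k$ to $\sum_iH_i(p_i;\bar p)-\mathcal H(p)$ is
$$\sum_{i\ne j}\int_{U_{ij}}\alpha\,\phi\,dq,$$
which is nonnegative and $O(\varrho^2)$.

*Penalty terms.* Fix $i<j$ and $k$. Put $a=\rho-s_{ij}(p_i;\bar p)$, $b=\rho-s_{ji}(p_j;\bar p)$ and $z=p_i-p_j$. Both $t_+^2$ and $t^2-t_+^2$ are convex, so
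$$0\le a_+^2+b_+^2-\tfrac12(a+b)_+^2\le\tfrac12(a-b)^2=O(\varrho^2).$$
Here $a+b=2\rho-\langle\xi_{ij},z\rangle$. With $\bar z=\bar p_i-\bar p_j$, concavity of the square root gives
$$0\le\|z\|-\langle\xi_{ij},z\rangle\le\frac{\|z-\bar z\|^2}{2\|\bar z\|}=O(\varrho^2).$$
Hence $(a+b)_+^2-(2\rho-\|z\|)_+^2$ is also nonnegative and $O(\varrho^2)$. Summing all terms proves (11a).

The function $G(\cdot\,;\bar p)$ is convex, has a uniformly Lipschitz gradient, and equals $\Phi(\bar p)$ at $\bar p$. This gives (11b), after enlarging $\Lambda$.

Finally, the symmetric difference of $\mathbb W_i(p)$ and $\mathbb W_i(\bar p)$ has volume $O(\varrho)$, and $\xi_{ijk}$ is Lipschitz on $\mathcal D$. These two facts show that $G$ is continuous and that (10) is Lipschitz for any bounded $\phi$. ∎

### B. Proof of Proposition 3

We use two facts from [20, Ch. 3]. First, a Lipschitz map on a subset of a Euclidean space has a Lipschitz extension to the whole space. Second, let $\Theta:\mathbb R^J\to\mathbb R^J$ be Lipschitz, and call a point *singular* if $\Theta$ is not differentiable there or has a noninvertible derivative. By Rademacher's theorem and the area formula, the image of the singular points is a null set.

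Fix $\phi_0$ and put $\nu=dMT$. For the density $\phi_a$, formula (10) reads $g(p,a)=g_0(p)+B(p)a$. By Lemma 1, $g_0$ and $B$ are Lipschitz on $\mathcal D$.

*Part 1: The matrix $B(p)$ has rank $\nu$.* The ball of radius $\rho/2$ around $p_{i,k}$ lies in $\mathbb W_{i,k}(p)$. Since $2\sqrt d\,h=\rho/2$, this ball contains a grid cube through $p_{i,k}$ and the $d$ translates of that cube by $h$ along the coordinate axes.

For such a cube with center $o$, the column of $B(p)$ for phase $k$ equals $2h^d(p_{i,k}-o)$ in block $(i,k)$ and vanishes elsewhere. Differences of these columns span the block.

*Part 2: A Lipschitz parametrization.* Let $\mathcal V$ be the closed set of pairs $(y,v)\in\mathcal Y\times\mathbb R^\nu$ such that
$$\langle v,y'-y\rangle\ge-2\Lambda'\|y'-y\|^2\qquad\text{for all }y'\in\mathcal Y.$$
Put $w=5\Lambda'y-v$. Adding the inequalities for two pairs gives
$$\langle w-w',y-y'\rangle\ge\Lambda'\|y-y'\|^2.$$
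Thus $y=Y(w)$ is a Lipschitz function on the set $\Omega$ of all such $w$. This set is closed because $\mathcal Y$ is compact. Define
$$F(w,a)=g(Y(w),a)-v=g(Y(w),a)-5\Lambda'Y(w)+w.$$

*Part 3: The zeros of $F$.* Let $I$ be a set of $\nu$ column indices, and write $a=(a_I,a')$. For an integer $m\geq1$, let
$$\Omega_{I,m}=\{w\in\Omega:\|w\|\le m,\ |\det B_I(Y(w))|\ge1/m\}.$$
On this set,
$$F(w,a)=B_I(Y(w))\big(a_I-\psi(w,a')\big),\qquad\psi(w,a'):=-B_I(Y(w))^{-1}F(w,(0,a')).$$
The map $\psi$ is Lipschitz on $\Omega_{I,m}\times\{\|a'\|\le m\}$. Extend it to $\mathbb R^\nu\times\mathbb R^{J-\nu}$, and put $\Theta(w,a')=(\psi(w,a'),a')$. Let $E$ be the union, over all $I$ and $m$, of the images of the singular points of these maps. Then $E$ is null.

Fix $a\notin E$, and suppose that $F(w^*,a)=0$. By Part 1, we can choose $I$ and $m$ such that $\|a'\|\le m$ and $\Omega_{I,m}$ contains a neighborhood of $w^*$ in $\Omega$. Since $\Theta(w^*,a')=a$, the point $(w^*,a')$ is not singular. Hence $\|\psi(w,a')-a_I\|$ is at least a positive multiple of $\|w-w^*\|$ near $w^*$. Therefore, for some $c>0$,
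$$\|F(w,a)\|\ge c\|w-w^*\|\qquad\text{for all }w\in\Omega\text{ near }w^*.$$

In particular, the zeros of $F(\cdot,a)$ are isolated. Since $F(w,a)-w$ is bounded and $\Omega$ is closed, there are finitely many zeros, and $\|F(\cdot,a)\|$ is bounded away from zero outside these neighborhoods. Let $Z$ consist of the images of the zeros under $Y$, together with one arbitrary point of $\mathcal Y$. As $Y$ is Lipschitz and $\mathcal Y$ is bounded, there is a constant $c'$ with
$$\operatorname{dist}(Y(w),Z)\le c'\|F(w,a)\|\qquad(w\in\Omega). \tag{27}$$

*Part 4: The error bound.* Suppose also that $0\le\phi_a\le\bar\phi$, and write $g=g(\cdot,a)$. Given $p\in\mathcal Y$, let $\hat p$ minimize $\langle g(p),y-p\rangle+2\Lambda'\|y-p\|^2$ over $y\in\mathcal Y$. Comparison with $y=p$ shows that
$$\Lambda'\|\hat p-p\|^2\le\Delta(p).$$

Put $v=g(p)+4\Lambda'(\hat p-p)$. Expanding the quadratic around $\hat p$ shows that $(\hat p,v)\in\mathcal V$. For $\hat w=5\Lambda'\hat p-v$,
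$$\|F(\hat w,a)\|=\|g(\hat p)-g(p)-4\Lambda'(\hat p-p)\|=O(\|\hat p-p\|),$$
uniformly in $p$. By (27), some $z\in Z$ satisfies $\|p-z\|=O(\|\hat p-p\|)$. This proves the first inequality in (20).

By (11a) and (11b),
$$\Phi(p)-\Phi(z)\le-\langle g(p),z-p\rangle+\Lambda\|z-p\|^2\le\Delta(p)+2\Lambda'\|z-p\|^2,$$
which proves the second. ∎

### C. Proof of Theorem 2, Part II

Let $\Psi(r)=\Phi(\Pi r)$ on $\mathcal G$ and $\Psi=+\infty$ elsewhere. Write $\partial\Psi$ for its limiting subdifferential. We use three known results.

1. Parametric integrals of integrable globally subanalytic functions are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [21]. This was applied to the quantization cost in [7]. Under Assumption 4, it shows that $\Psi$ is definable.
2. Proper lower semicontinuous definable functions have the Kurdyka–Łojasiewicz (KL) property [22], which can be made uniform [23, Lemma 6]. Specifically, if $\Psi=\Phi_\infty$ on a compact set $\Sigma$, then
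$$\varphi'(\Psi(r)-\Phi_\infty)\operatorname{dist}(0,\partial\Psi(r))\ge1$$
whenever $r$ is near $\Sigma$ and $\Psi(r)-\Phi_\infty$ is positive and small. Here $\varphi$ is continuous and concave, $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ for positive arguments.
3. Let $\Psi$ have the KL property, and suppose that, for some $a,b>0$,
$$\Psi(r^{n+1})+a\|r^{n+1}-r^n\|^2\le\Psi(r^n),\qquad\operatorname{dist}(0,\partial\Psi(r^{n+1}))\le b\|r^{n+1}-r^n\|.$$
If $r^n\to\bar r$ and $\Psi(r^n)\to\Psi(\bar r)$ along a subsequence, then $\sum_n\|r^{n+1}-r^n\|<\infty$ [24, Thm. 2.9].

Fact 3 does not apply directly, because of the cap in (26). We show that the cap is eventually inactive.

*Part 1: A subgradient bound.* Let $\mu'\in\{\mu,2\mu\}$. Suppose that $r$ minimizes $G(p;p^n)+\mu'\|r-r^n\|^2$ over $\mathcal S(r^n)$, and that $\|r-r^n\|<\Gamma_0$. By (F), $r$ is a local minimizer on $\mathcal G$.

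By Lemma 1, $\Phi(p')=\Phi(p)+\langle g(p),p'-p\rangle+O(\|p'-p\|^2)$ for $r'\in\mathcal G$ near $r$. Hence
$$\Pi^\top\big(g(p)-\nabla G(p;p^n)\big)-2\mu'(r-r^n)$$
is a Fréchet subgradient of $\Psi$ at $r$. The maps $g$ and $\nabla G(\cdot\,;p^n)$ are uniformly Lipschitz and agree at $p^n$. Thus, for a constant $b$ independent of $n$,
$$\operatorname{dist}(0,\partial\Psi(r))\le b\|r-r^n\|. \tag{28}$$

*Part 2: The rate.* Let $\hat r^n$ minimize the function of Part 1 over $\mathcal S(r^n)$ with $\mu'=2\mu$, and put $d_n=\|\hat r^n-r^n\|$. By (15) and comparison with $r^n$,
$$\Phi_{n+1}\le G(\hat p^n;p^n)+\mu d_n^2\le\Phi_n-\mu d_n^2. \tag{29}$$
Thus $d_n\to0$. The points $\hat r^n$ approach the compact set $\Sigma$ of limit points of $(r^n)$, on which $\Psi=\Phi_\infty$.

Put $\hat e_n=(\Psi(\hat r^n)-\Phi_\infty)_+$, which tends to zero. Concavity gives $s\varphi'(s)\le\varphi(s)$. Fact 2 and (28) therefore yield $\hat e_n\le b\,\varphi(\hat e_n)\,d_n$ for large $n$. By (29) and (11a),
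$$e_{n+1}\le\hat e_n+(\Lambda\|\Pi\|^2+\mu)d_n^2\le\varepsilon_nd_n,\qquad\text{where }\varepsilon_n\to0.$$

Combine this with $\mu d_n^2\le e_n-e_{n+1}$. For each $A>0$, we eventually have $e_n\ge e_{n+1}+Ae_{n+1}^2$. Unless $e_n$ reaches zero, it follows that
$$\frac1{e_{n+1}}-\frac1{e_n}\ge\frac A{1+Ae_{n+1}}\ge\frac A2$$
for large $n$. Since $A$ is arbitrary, $e_n=o(1/n)$ in either case.

*Part 3: Finite length.* For large $n$, (16) gives $\chi_i^n(r_i^{n+1})\le e_n<\theta/(n+1)$. Hence $\chi_i^n(r_i^{n+1})=\mu\|r_i^{n+1}-r_i^n\|^2$ for all $i$. Inequality (16) is then the first condition of Fact 3, and the steps tend to zero.

Since $\chi_i^n\le\mu\|\cdot-r_i^n\|^2$ everywhere, $r^{n+1}$ also minimizes the function of Part 1 with $\mu'=\mu$. Thus (28) gives the second condition. The subsequence condition holds because $\Psi$ is continuous on the compact set $\mathcal G$. Fact 3, applied to a tail of $(r^n)$, completes the proof. ∎
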